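\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{MHE in closed loop --- A separation principle without informative data for smooth globally Lipschitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when a nonlinear system with unknown parameters can be robustly controlled by output feedback without persistency of excitation (PE).
The task is to track a target trajectory, which may depend on the parameters and need not be measured, with an error that decays exponentially to a level proportional to the noise.
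We consider unconstrained discrete-time systems with additive noise and a bounded, uniformly continuous Jacobian, and targets that are uniformly continuous in the parameters.
The parameters lie in a compact set and are constant or follow known dynamics of zero topological entropy.
For this class, we prove that the task is solvable if and only if two conditions hold with uniform constants: it is solvable for known parameters, and the system is close to its target whenever the data look on target for some parameter.
Neither the parameters nor the state have to be robustly estimable.
The controller combines moving horizon estimation (MHE) with any known-parameter controller.
Its offset decays exponentially in the horizon and vanishes for full information estimation.
We give conditions for set-point control and for output regulation with analytic exosystems under which a finite horizon leaves no offset.
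A counterexample shows that the equivalence fails for systems that are only Lipschitz continuous.
\end{abstract}

\section{Introduction}
Estimates of states and parameters are often computed in order to be fed back.
Feedback, however, removes information from the data.
A well regulated system produces almost constant signals, persistency of excitation (PE) is lost, and small noise can cause parameter drift followed by large bursts~\cite{Anderson1985}.
The difficulty is greatest when the desired state, and the input that holds the system there, depend on the unknown parameters.
The controller must then find this input exactly, although it cannot identify the model and may be unable to estimate the state.
In this paper, we determine when this is possible for smooth globally Lipschitz systems with a compact parameter set, and we show that a controller based on moving horizon estimation (MHE) then succeeds.

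\subsubsection*{Related work}
For known parameters, MHE with a long enough horizon is robustly stable under exponential incremental input/output-to-state stability ($\delta$-IOSS)~\cite{Schiller2023}.
For unknown parameters, Muntwiler, K\"ohler and Zeilinger~\cite{Muntwiler2025} regularize the estimate toward a constant prior.
They prove that, if some robustly exponentially stable state estimator exists, their MHE has the same property up to an offset that decays with the horizon.
The underlying notion is incremental input/output-to-output stability ($\delta$-IOOS), under which full information estimation (FIE) is robustly stable~\cite{Muntwiler2023}.
A scheme that monitors the excitation online is given in~\cite{SchillerMueller}.
These results concern estimation only.
Moreover, the estimator assumed in~\cite{Muntwiler2025} fails to exist for some very simple systems that can be controlled (Section~\ref{sec:motivating}).

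For linear systems, exponential stability with a finite noise gain has been obtained without PE by supervisory set-point control~\cite{Morse1997} and by projection-based adaptive control~\cite{Miller2018}.
Supervisory control extends to the stabilization of nonlinear systems~\cite{Hespanha2002,Angeli2004}.
Closest to our design is the work of Buchstaller and French~\cite{Buchstaller2016}, who switch between controllers according to the smallest disturbance that explains the data and derive gain bounds.
A finite set of approximate models can suffice to stabilize a common equilibrium.
A finite set of feedforward inputs, in contrast, leaves an offset when the required input varies with the parameter.

Parameter-dependent set points are addressed by the adaptive model predictive controller of K\"ohler~\cite{Koehler2026}, which also handles constraints.
It assumes state measurements and a linear parameterization, and either open-loop stability or small uncertainty.
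Offset-free predictive control is analyzed for small model mismatch in~\cite{Kuntz2024}.
Nonlinear output regulation with large uncertainty typically assumes a measured tracking error and a minimum-phase normal form~\cite{DelliPriscoli2006,Marconi2007,Wang2023}.
We are not aware of a necessary and sufficient condition for robust output-feedback tracking of parameter-dependent targets by nonlinear systems with large parametric uncertainty.

\subsubsection*{Contribution}
We provide such a condition.
Our standing assumptions are additive noise, no input or state constraints, a bounded and uniformly continuous Jacobian, targets that are uniformly continuous in the parameter, and a compact parameter set on which the parameter dynamics have zero entropy.
Constant parameters and sinusoids of unknown frequency are included.

Two properties are easily seen to be necessary (Section~\ref{sec:setup}).
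The first is a pure control property: tracking is possible when the parameter is known.
The second is a pure estimation property, which we call \emph{target detectability}.
It requires a $\delta$-IOOS bound only for the tracking error, and only for data that coincide with those of a target.
Our main result is the separation principle that these two properties are also sufficient (Theorem~\ref{thm:separation}).
The system may be unstable, non-minimum-phase, and nonlinearly parameterized, and no bound on the noise is known.

The proof is constructive (Section~\ref{sec:control}).
We use the constant prior of~\cite{Muntwiler2025} and obtain a closed-loop counterpart of their error bound, with any decay rate larger than that in the two properties (Theorem~\ref{thm:mhe}).
The key new step is that the \emph{difference} of two explanations of the same data is, up to a remainder, a solution whose data are exactly on target (Lemma~\ref{lem:compare}).
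This extends target detectability to arbitrary data and lets us update the feedforward input at every step without restarting the feedback.
The remaining ingredients are borrowed: falsification of candidate controllers~\cite{Fu1986}, finitely many controllers supervised by a continuum of estimates~\cite{Hespanha2003}, and the halving algorithm~\cite{Littlestone1988}.

In Section~\ref{sec:discussion}, we show that neither differentiability nor the entropy assumption can simply be dropped.
We reduce target detectability to a static inequality for set points of $\delta$-IOSS systems.
We also establish it for output regulation with a measured error, hyperbolic zero dynamics, and an analytic exosystem of subexponential growth.
Section~\ref{sec:example} treats a non-minimum-phase example.
The results are structural: we assume globally optimal MHE solutions, and our gains are very conservative.

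\subsubsection*{Notation}
The integers in $[a,b]$ and in $[a,\infty)$ are denoted by $\I_{[a,b]}$ and $\I_{\ge a}$.
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $(a,b)$ for stacked vectors.
For a sequence $v$ and $\lambda\in(0,1)$, let
\[
\|v\|^{\lambda}_{\tau,t}\coloneqq\max_{j\in\I_{[\tau,t-1]}}\lambda^{t-j}\|v_j\|.
\]
A maximum over the empty set is zero, and $\lambda^\infty=0$.
The $k$-fold iterate of a map $s$ is $s^k$.

\section{Setup and Preliminaries}\label{sec:setup}
This section states the tracking problem and derives two necessary conditions for its solution.

\subsection{Problem Formulation}
For $t\in\I_{\ge0}$, consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=f_t(x_t,u_t,\theta_t)+w^{\mathrm x}_t,\\
y_t&=h_t(x_t,u_t,\theta_t)+w^{\mathrm y}_t,\\
\theta_{t+1}&=s(\theta_t).\label{eq:par}
\end{align}
\end{subequations}
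The state $x_t$, input $u_t$, output $y_t$, and noise $w_t=(w^{\mathrm x}_t,w^{\mathrm y}_t)$ are unconstrained real vectors.
The unknown parameter $\theta_t$ lies in a nonempty compact set $\Theta\subset\R^{n_\theta}$, and $s:\Theta\to\Theta$ is known and continuous.
Constant parameters correspond to $s=\mathrm{id}$.
We call $d_t=(u_t,y_t)$ the \emph{data}, and a sequence satisfying~\eqref{eq:par} a \emph{parameter trajectory}.
A \emph{solution on $[\tau,t]$} consists of states, inputs, and parameters at times $\tau,\dots,t$ and noises and outputs at times $\tau,\dots,t-1$ that satisfy~\eqref{eq:sys}.

The \emph{target} is given by known maps $x^\circ_t,u^\circ_t,y^\circ_t$ on $\Theta$ such that
\[
x^\circ_{t+1}(s(\theta))=f_t(x^\circ_t(\theta),u^\circ_t(\theta),\theta),\qquad
y^\circ_t(\theta)=h_t(x^\circ_t(\theta),u^\circ_t(\theta),\theta).
\]
Let $d^\circ_t=(u^\circ_t,y^\circ_t)$.
The deviations of a solution from its own target are
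\[
\xi_t=x_t-x^\circ_t(\theta_t),\qquad \nu_t=u_t-u^\circ_t(\theta_t),\qquad \zeta_t=y_t-y^\circ_t(\theta_t),
\]
and $z_t=(\xi_t,\nu_t)$ is the \emph{tracking error}.
In general, none of these signals is available to the controller.
In these coordinates, the system reads
\begin{equation}\label{eq:dev}
(\xi_{t+1},\zeta_t)=G_t(z_t,\theta_t)+w_t,\qquad G_t(0,\theta)=0.
\end{equation}

\begin{assumption}[Regularity]\label{ass:reg}
The maps $G_t$ are differentiable in $z$.
There exist $L\ge1$ and a nondecreasing function $\omega:\R_{\ge0}\to\R_{\ge0}$ with $\lim_{a\to0}\omega(a)=0$ such that, for all $t,z,z',\theta,\theta'$,
\begin{align*}
\|D_zG_t(z,\theta)\|&\le L,\\
\|D_zG_t(z,\theta)-D_zG_t(z',\theta')\|&\le\omega(\|z-z'\|+\|\theta-\theta'\|),\\
\|d^\circ_t(\theta)-d^\circ_t(\theta')\|&\le\omega(\|\theta-\theta'\|).
\end{align*}
\end{assumption}

This holds if, uniformly in $t$, the Jacobian of $(f_t,h_t)$ with respect to $(x,u)$ is bounded and uniformly continuous in $(x,u,\theta)$ and the target is uniformly continuous in $\theta$.

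Let $H(T,r)$ be the smallest cardinality of a set $\Lambda_0\subseteq\Theta$ such that, for every $\theta\in\Theta$, some $\vartheta\in\Lambda_0$ satisfies $\|s^j(\theta)-s^j(\vartheta)\|\le r$ for all $j\in\I_{[0,T-1]}$.

\begin{assumption}[Zero topological entropy]\label{ass:ent}
For every $r>0$, $\lim_{T\to\infty}T^{-1}\ln H(T,r)=0$.
\end{assumption}

This is automatic for constant parameters.
It also holds if the Lipschitz constant of $s^k$ grows polynomially in $k$, since $H(T,r)$ then grows polynomially in $T$.

\begin{definition}[Controller]
A controller is a family of functions $K_{\tau,t}$, $0\le\tau\le t$.
Started at time $\tau$ with a prior $\bar\theta\in\Theta$, it applies $u_t=K_{\tau,t}(\bar\theta,\{y_j\}_{j=\tau}^{t-1})$.
\end{definition}

No continuity or bound on the memory is required.

\begin{definition}[Robust tracking]\label{def:track}
A controller is robustly tracking if there exist $C\ge1$ and $\lambda\in(0,1)$ such that
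\begin{equation}\label{eq:track}
\|z_t\|\le C\left(\lambda^{t-\tau}\left(\|\xi_\tau\|+\|\theta_\tau-\bar\theta\|\right)+\|w\|^\lambda_{\tau,t}\right)
\end{equation}
for all $\tau\le t$, all $\bar\theta\in\Theta$, and all closed-loop solutions on $[\tau,t]$.
\end{definition}

This is the control analogue of the estimator property in~\cite[Def.~2]{Muntwiler2025} with zero offset.
It excludes bursting, since it gives $\limsup_t\|z_t\|\le C\limsup_t\|w_t\|$.
It also excludes persistent probing, since $z_t$ contains the input error.

\begin{definition}[Known-parameter tracking]\label{def:known}
System~\eqref{eq:sys} is trackable with known parameter if there exist a controller and constants $C\ge1$, $\lambda\in(0,1)$ such that~\eqref{eq:track} holds for all $\tau\le t$ and all closed-loop solutions with $\bar\theta=\theta_\tau$.
\end{definition}

This is a non-adaptive design problem.
It is solved, for instance, by a robustly exponentially stable state estimator together with a globally exponentially stabilizing Lipschitz state feedback, both designed for a given parameter and with uniform constants.

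\subsection{Detectability}
Let $\tilde\theta$ be a parameter trajectory.
A solution on $[\tau,t]$, with its own parameter trajectory $\theta$, \emph{appears on target for $\tilde\theta$} if
\[
d_j=d^\circ_j(\tilde\theta_j)\quad\text{for } j\in\I_{[\tau,t-1]},\qquad u_t=u^\circ_t(\tilde\theta_t).
\]

\begin{definition}[Target detectability]\label{def:det}
System~\eqref{eq:sys} is target detectable if there exist $C\ge1$ and $\lambda\in(0,1)$ such that, for all $\tau\le t$ and all $\tilde\theta$, every solution on $[\tau,t]$ that appears on target for $\tilde\theta$ satisfies
\begin{equation}\label{eq:det}
\|z_t\|\le C\left(\lambda^{t-\tau}\left(\|\xi_\tau\|+\|\theta_\tau-\tilde\theta_\tau\|\right)+\|w\|^\lambda_{\tau,t}\right).
\end{equation}
It is target detectable of order $m\in\I_{\ge1}$ if, in addition, \eqref{eq:det} holds with $\|\theta_\tau-\tilde\theta_\tau\|$ replaced by
\begin{equation}\label{eq:order}
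\max_{j\in\I_{[\tau,\tau+m-1]}}\|d^\circ_j(\theta_j)-d^\circ_j(\tilde\theta_j)\|.
\end{equation}
\end{definition}

For Lipschitz targets, \eqref{eq:det} is the exponential $\delta$-IOOS bound of~\cite[Def.~4]{Muntwiler2023} for the state $(x,\theta)$ and the functional $z$, restricted to pairs of solutions with equal data of which one is a target.
It says nothing about other data, and it does not require that $\theta$ and $\tilde\theta$ can be distinguished.

\begin{proposition}\label{prop:nec}
If a robustly tracking controller exists, then system~\eqref{eq:sys} is trackable with known parameter and target detectable, with the same constants.
\end{proposition}
\begin{proof}
The first claim is immediate.
For the second, run the controller with $\bar\theta=\tilde\theta_\tau$ on the system with parameter $\tilde\theta$, started on target and without noise.
By~\eqref{eq:track}, the tracking error stays zero.
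Hence the controller responds to the outputs $y^\circ_j(\tilde\theta_j)$ with the inputs $u^\circ_j(\tilde\theta_j)$.
Every solution that appears on target for $\tilde\theta$ is therefore a closed-loop solution with this prior, and~\eqref{eq:track} gives~\eqref{eq:det}.
\end{proof}

If $d^\circ_t$ does not depend on $\theta$, we can take $\tilde\theta=\theta$ in this proof.
Known-parameter tracking alone then implies target detectability of order one.

\section{Motivating Example}\label{sec:motivating}
The following academic example shows that target detectability differs both from state estimation and from PE.
Consider
\begin{equation}\label{eq:academic}
x_{t+1}=\theta u_t+w^{\mathrm x}_t,\qquad y_t=x_t+w^{\mathrm y}_t,
\end{equation}
with a constant parameter $1\le|\theta|\le2$.
The target is a given bounded reference $x^\circ_t=y^\circ_t$, so that $u^\circ_t(\theta)=x^\circ_{t+1}/\theta$.
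Assumptions~\ref{ass:reg} and~\ref{ass:ent} hold, and $u_t=u^\circ_t(\theta)$ achieves known-parameter tracking.

No robustly stable state estimator in the sense of~\cite{Muntwiler2025} exists.
Indeed, let $x_0=0$ and $w=0$, and let the first nonzero input be $u_{t-1}=1$, with $t$ arbitrarily large.
Then $y_0=\dots=y_{t-1}=0$ for every $\theta$, while $x_t=\theta$.

Nevertheless, the system is target detectable if and only if there exist $C$ and $\lambda\in(0,1)$ with
\begin{equation}\label{eq:ref}
|x^\circ_{t+1}|\le C\left(\lambda^{t-\tau}+\|x^\circ\|^\lambda_{\tau+1,t}\right)\qquad\text{for all }\tau\le t.
\end{equation}
To see this, let $\chi=\theta/\tilde\theta-1$, so that $|\chi|\le|\theta-\tilde\theta|$.
A solution that appears on target for $\tilde\theta$ satisfies $\nu_t=\chi x^\circ_{t+1}/\theta$, as well as $\xi_j=\chi x^\circ_j+w^{\mathrm x}_{j-1}$ for $j>\tau$ and $\xi_j=-w^{\mathrm y}_j$ for $j<t$.
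Thus $|\chi x^\circ_j|\le\|w_j\|+\|w_{j-1}\|$ for $\tau<j<t$.
Multiplying~\eqref{eq:ref} by $|\chi|$, at time $t$ and, if $t>\tau$, at time $t-1$, gives~\eqref{eq:det}.
Conversely, \eqref{eq:det} with $\theta=2$, $\tilde\theta=1$, $\xi_\tau=0$, and $w^{\mathrm x}=0$ gives~\eqref{eq:ref}.

Condition~\eqref{eq:ref} holds for constants and sinusoids.
It also holds for $x^\circ_t=1/(1+t)$, which has finite energy and is not persistently exciting.
It fails for unit pulses separated by unbounded gaps, although a single pulse identifies $\theta$ in the absence of noise.

\section{MHE-Based Control without Persistency of Excitation}\label{sec:control}
We now construct the controller (Section~\ref{sec:formulation}), state its guarantees (Section~\ref{sec:analysis}), and return to the example (Section~\ref{sec:revisited}).
Suppose that Definitions~\ref{def:known} and~\ref{def:det} are satisfied.
After enlarging the constants, both hold with the same $C$ and $\lambda$.
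From now on, $K$ denotes the known-parameter controller.
We describe the design for the starting time zero.
Other starting times follow by shifting time, since all assumptions are uniform in $t$.

\subsection{Estimator and Controller Formulation}\label{sec:formulation}
The design parameters are a horizon $M\in\I_{\ge1}\cup\{\infty\}$, an epoch length $T$, a trial length $N$, a radius $r>0$, and a tolerance $\delta\in(0,1]$.
Throughout \emph{epoch} $k$, which is the interval $\I_{[kT,(k+1)T-1]}$, the estimation window starts at $t_0=\max\{0,kT-M\}$.
It thus holds fewer than $M+T$ samples, and $M=\infty$ corresponds to FIE.

A \emph{candidate} at time $t$ is a solution $E$ on $[t_0,t]$ whose data at times $t_0,\dots,t-1$ are the measured ones.
We mark its signals with hats and define its \emph{cost} $J_t(E)\ge0$ and its \emph{size} $S_t(E)$ by
\begin{align}
J_t(E)^2&=\lambda^{2(t-t_0)}\left(\|\hat\xi_{t_0}\|^2+\pi(\hat\theta_{t_0})^2\right)+\sum_{j=t_0}^{t-1}\lambda^{2(t-j)}\|\hat w_j\|^2,\label{eq:cost}\\
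S_t(E)&=\|\hat z\|^\lambda_{t_0,t}.\label{eq:size}
\end{align}
Neither depends on $u_t$.
As in~\cite{Muntwiler2025}, the parameter is regularized toward the constant prior,
\begin{equation}\label{eq:prior}
\pi(\hat\theta_{t_0})=\|\hat\theta_{t_0}-\bar\theta\|.
\end{equation}
For systems that are target detectable of order $m\le M$, we also consider the variant that uses~\eqref{eq:prior} only while $t_0=0$ and afterwards uses
\begin{equation}\label{eq:prior2}
\pi(\hat\theta_{t_0})=\max_{j\in\I_{[t_0,t_0+m-1]}}\|d_j-d^\circ_j(\hat\theta_j)\|.
\end{equation}

Each epoch is divided into consecutive \emph{trials}.
A trial has a starting time $\tau$ and an \emph{anchor} $\vartheta$, which is a parameter trajectory.
At time $t$ of a trial, we solve a global and a local MHE problem:
\begin{subequations}\label{eq:mhe}
\begin{align}
J^{\mathrm g}_t&=\min_E J_t(E),\label{eq:global}\\
J^{\mathrm l}_t&=\min_E\left\{J_t(E):\ \|\hat\theta_j-\vartheta_j\|\le r,\ j\in\I_{[\tau,t]}\right\}.\label{eq:local}
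\end{align}
\end{subequations}
We set $J^{\mathrm l}_t=\infty$ if~\eqref{eq:local} is infeasible.
Otherwise, the minima are attained, because the cost is continuous in the free variables $(\hat\theta_{t_0},\hat\xi_{t_0},\dots,\hat\xi_t)$ and has compact sublevel sets.
Let $S^{\mathrm g}_t$ be the size of a minimizer of~\eqref{eq:global}, and $\theta^{\mathrm g}_t$ its parameter at time $t$.
Let $E^t$ be a minimizer of~\eqref{eq:local}, with parameters $\hat\theta_{j|t}$.

Offline, we choose a set $\Lambda_0$ that attains $H(T,r/2)$.
We also partition $\Theta$ into $P<\infty$ cells such that $\|s^j(\theta)-s^j(\theta')\|\le r/2$ for $j\in\I_{[0,N-1]}$ whenever $\theta$ and $\theta'$ lie in the same cell.
This is possible by uniform continuity, with $P$ independent of $T$.
Online, we keep a list $\Lambda$.
At the start of epoch $k$, and whenever it becomes empty, it is reset to the parameter trajectories that start in $\Lambda_0$ at time $kT$.

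At the start $\tau$ of a trial, choose a cell that contains the value at time $\tau$ of as many members of $\Lambda$ as possible.
Let $\Lambda'$ consist of these members and choose any anchor $\vartheta\in\Lambda'$.
Then, for $t=\tau,\tau+1,\dots$, proceed as follows.
\begin{enumerate}
\item Solve~\eqref{eq:mhe} and test whether
\begin{equation}\label{eq:test}
J^{\mathrm l}_t\le J^{\mathrm g}_t+\delta S^{\mathrm g}_t.
\end{equation}
\item If the test fails, apply $u_t=u^\circ_t(\theta^{\mathrm g}_t)$ and delete $\Lambda'$ from $\Lambda$.
The trial ends and is called \emph{rejected}.
\item If the test is passed, store $\zeta^{\mathrm c}_{t-1}=y_{t-1}-y^\circ_{t-1}(\hat\theta_{t-1|t})$ in case $t>\tau$, and apply
\begin{subequations}\label{eq:law}
\begin{align}
u_t&=u^\circ_t(\hat\theta_{t|t})+\nu^{\mathrm c}_t,\\
\nu^{\mathrm c}_t&=K_{\tau,t}\left(\vartheta_\tau,\{y^\circ_j(\vartheta_j)+\zeta^{\mathrm c}_j\}_{j=\tau}^{t-1}\right)-u^\circ_t(\vartheta_t).\label{eq:feedback}
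\end{align}
\end{subequations}
The trial ends if $t=\tau+N-1$ or if $t$ is the last step of the epoch.
\end{enumerate}
When a trial ends at time $t$, the next one starts at time $t+1$.

The control law~\eqref{eq:law} uses the parameter at two resolutions.
The feedback acts on deviations and tolerates a small model error, so it is designed for the anchor and kept fixed during a trial.
The target is taken from the current MHE estimate, which ranges over a continuum.

\subsection{Theoretical Analysis}\label{sec:analysis}
\begin{theorem}[MHE-based control]\label{thm:mhe}
Let Assumptions~\ref{ass:reg} and~\ref{ass:ent} hold.
Suppose that system~\eqref{eq:sys} is trackable with known parameter and target detectable, with constants $C$ and $\lambda$, and let $\alpha\in(\lambda,1)$.
Then there exist $\delta,r,N,T$, a finite $M_0$, and $C'$ such that the following holds for every $M\ge M_0$, including $M=\infty$.
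\begin{enumerate}
\item[(i)] With the prior weighting~\eqref{eq:prior}, every closed-loop solution satisfies, for all $t\in\I_{\ge0}$,
\begin{align}
\|z_t\|&\le C'\left(\alpha^t\left(\|\xi_0\|+\|\theta_0-\bar\theta\|\right)+\|w\|^\alpha_{0,t}\right)+\epsilon,\label{eq:main}\\
\epsilon&=C'\lambda^M\sup_{j\ge0}\|\theta_j-\bar\theta\|.\nonumber
\end{align}
\item[(ii)] If the system is target detectable of order $m\le M$ with the same constants, then the variant~\eqref{eq:prior2} satisfies~\eqref{eq:main} with $\epsilon=0$.
\end{enumerate}
The same constants are valid for every other starting time.
\end{theorem}

Theorem~\ref{thm:mhe} is proved in Appendix~\ref{app:main}.
The proof shows that, during a trial, successive estimates yield almost the same target data \emph{relative to the current error level}, even if the parameter estimates do not converge.
Hence the error decays at rate $\lambda$ within each trial, up to the noise, and each new trial costs only a constant factor.
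Zero entropy makes rejections rare as long as the error dominates the noise.

Combining this with Proposition~\ref{prop:nec} gives our main result.

\begin{theorem}[Separation principle]\label{thm:separation}
Let Assumptions~\ref{ass:reg} and~\ref{ass:ent} hold.
The following statements are equivalent.
\begin{enumerate}
\item[(a)] A robustly tracking controller exists.
\item[(b)] System~\eqref{eq:sys} is trackable with known parameter and target detectable.
\end{enumerate}
In this case, the controller of Section~\ref{sec:formulation}, with suitable design parameters and $M=\infty$, is robustly tracking.
If the system is target detectable of some order $m$, then a finite horizon suffices.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:nec} shows that (a) implies (b).
Under (b), Theorem~\ref{thm:mhe}(i) with $M=\infty$ gives~\eqref{eq:track} with constants $C'$ and $\alpha$.
The last claim is Theorem~\ref{thm:mhe}(ii).
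\end{proof}

\begin{remark}[Pairs of parameters]
Suppose that the parameters are constant and Assumption~\ref{ass:reg} holds.
The properties in (b) involve at most two parameters at a time.
Hence a robustly tracking controller exists for $\Theta$ if and only if one exists for every subset $\{\theta,\tilde\theta\}\subseteq\Theta$, with $C$ and $\lambda$ independent of the subset.
\end{remark}

\begin{remark}[Price of adaptation]
The rate $\alpha$ can be arbitrarily close to $\lambda$.
By Proposition~\ref{prop:nec}, the infimum of the achievable rates thus equals the infimum of the rates for which (b) holds.
The uncertainty is paid for in the gain $C'$, for which our bound grows at least exponentially with the epoch length.
\end{remark}

\subsection{Motivating Example Revisited}\label{sec:revisited}
By Theorem~\ref{thm:separation}, system~\eqref{eq:academic} can robustly track a bounded reference if and only if~\eqref{eq:ref} holds.
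For $x^\circ_t=1/(1+t)$, we obtain exponential convergence and a finite noise gain, although the control direction is unknown, the excitation vanishes, and no robustly stable state estimator exists.
For pulses with unbounded gaps, no controller of any complexity achieves this.

\section{Discussion}\label{sec:discussion}
This section examines the standing assumptions and then verifies target detectability for two common tasks.

\subsection{Limits of the Separation Principle}
The equivalence between $\delta$-IOOS and robust estimation in~\cite{Muntwiler2023} needs no differentiability.
The situation in closed loop is different.
The following construction is in the spirit of the limits of feedback found by Xie and Guo~\cite{Xie2000} for nonparametric uncertainty.

\begin{proposition}\label{prop:limits}
The implication (b)$\Rightarrow$(a) of Theorem~\ref{thm:separation} fails
\begin{enumerate}
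\item[(i)] for a scalar time-invariant system with a constant parameter that is globally Lipschitz continuous in $(x,u,\theta)$;
\item[(ii)] for a scalar time-invariant system that satisfies Assumption~\ref{ass:reg} but not Assumption~\ref{ass:ent}.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Theta$ consist of the numbers $\theta=\sum_{k\ge1}\sigma_k3^{-k}$ with digits $\sigma_k\in\{-1,1\}$.
If two of them first differ at digit $k$, their distance lies in $[3^{-k},3^{1-k}]$.
Consider the zero target for
\[
x_{t+1}=g(x_t,\theta_t)+u_t+w^{\mathrm x}_t,\qquad y_t=x_t+w^{\mathrm y}_t,
\]
where $g(0,\theta)=0$ and $g$ is Lipschitz continuous in $x$, uniformly in $\theta$.
With $u_\tau=0$ and $u_t=-g(g(y_{t-1},\theta_{t-1})+u_{t-1},\theta_t)$ for $t>\tau$, the state $x_{t+1}$ is bounded by a multiple of $\|w_t\|+\|w_{t-1}\|$ for $t>\tau$.
The system is thus trackable with known parameter.
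Since the target does not depend on $\theta$, (b) holds.

(i) Let $s=\mathrm{id}$, $\psi(v)=\max\{0,1-|v|\}$, and, for $x\ne0$,
\[
g(x,\theta)=9x\sum_{k\ge1}\sigma_k\,\psi(k+\log_3|x|).
\]
Digit $k$ contributes only if $3^{-k-1}<|x|<3^{1-k}$, in which case we call it active at $x$.
At most two digits are active, and their weights sum to one for $0<|x|\le1/3$.
Hence $g$ is Lipschitz continuous in $x$ with constant $9+18/\ln3$, and in $\theta$ with constant $54$.

Suppose that a controller satisfies~\eqref{eq:track}.
Fix $\bar\theta$, let $\tau=0$, $w=0$, and $x_0\ne0$, and begin with $\theta=\bar\theta$.
At each time $t$ with $|x_t|\le1/3$, reset the digits active at $x_t$ to a common sign such that $|x_{t+1}|=|\pm9x_t+u_t|\ge9|x_t|$.
Because of this growth, these digits were not active earlier, so the past and $u_t$ are unchanged.
Every digit modified so far satisfies $3^{-k-1}<|x_t|$, whence $|\theta-\bar\theta|\le9|x_t|$.
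Now~\eqref{eq:track} yields
\[
9|x_t|\le|x_{t+1}|\le10C\lambda^{t+1}|x_t|.
\]
By the upper bound, for small $|x_0|$ the construction continues until $10C\lambda^{t+1}<9$.
This is a contradiction.

(ii) Let $s$ shift the digits to the left and let $g(x,\theta)=2\sigma_1x$.
Assumption~\ref{ass:reg} holds.
For any controller and $w=0$, the digits can be chosen successively such that $|x_{t+1}|\ge2|x_t|$ for all $t$.
\end{proof}

\subsection{Verification for Set-Point Control}
For equilibria of $\delta$-IOSS systems, target detectability is a property of the steady-state equations.

\begin{proposition}\label{prop:setpoint}
Let Assumption~\ref{ass:reg} hold, let $s=\mathrm{id}$, let the system and the target be time-invariant, and let $u^\circ$ be Lipschitz continuous.
Suppose there exist $C$ and $\lambda\in(0,1)$ such that any two solutions with the same parameter and the same data satisfy
\begin{equation}\label{eq:ioss}
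\|x_t-x'_t\|\le C\left(\lambda^{t-\tau}\|x_\tau-x'_\tau\|+\|w-w'\|^\lambda_{\tau,t}\right).
\end{equation}
Then the system is target detectable if and only if there exists $c$ such that, for all $x,\theta,\tilde\theta$,
\begin{equation}\label{eq:static}
\left\|\begin{bmatrix}x-x^\circ(\theta)\\u^\circ(\tilde\theta)-u^\circ(\theta)\end{bmatrix}\right\|
\le c\left\|\begin{bmatrix}x-f(x,u^\circ(\tilde\theta),\theta)\\y^\circ(\tilde\theta)-h(x,u^\circ(\tilde\theta),\theta)\end{bmatrix}\right\|.
\end{equation}
In this case, it is target detectable of order one.
\end{proposition}
\begin{proof}
Take the vector on the right of~\eqref{eq:static} as a constant noise.
The constant state $x$ then yields a solution that appears on target for $\tilde\theta$, and~\eqref{eq:det} with $t\to\infty$ gives~\eqref{eq:static}.

Conversely, consider a solution that appears on target for $\tilde\theta$, with $t>\tau$.
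Inequality~\eqref{eq:static} at $x=x_{t-1}$ and the identity $z_t-z_{t-1}=(x_t-x_{t-1},0)$ give
\[
\|z_t\|\le(c+1)\left(\|x_t-x_{t-1}\|+\|w_{t-1}\|\right).
\]
The data are constant, so~\eqref{eq:ioss} on $[\tau,t-1]$ applies to the solution and its shift by one step, and bounds $\|x_t-x_{t-1}\|$.
Moreover, $\|x_{\tau+1}-x_\tau\|\le(L+1)\|z_\tau\|+\|w_\tau\|$ by~\eqref{eq:dev}.
Hence $\|z_t\|$ is at most a fixed multiple of $\lambda^{t-\tau}\|z_\tau\|+\|w\|^\lambda_{\tau,t}$, which is also true for $t=\tau$.
Both bounds in Definition~\ref{def:det} follow from $\|z_\tau\|\le\|\xi_\tau\|+\|u^\circ(\theta)-u^\circ(\tilde\theta)\|$.
\end{proof}

For such systems, offset-free and burst-free control is therefore possible exactly when known-parameter tracking and~\eqref{eq:static} hold, and a finite horizon suffices.
Condition~\eqref{eq:static} plays the role of the readability condition of Francis and Wonham~\cite{Francis1976} for structured uncertainty.
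It does not require the regulated variable to be measured.

\subsection{Verification for Output Regulation}
Now let $\theta$ contain the state and the parameters of an exosystem, in addition to those of the plant.

\begin{assumption}[Regulation problem]\label{ass:or}
The system and the target are time-invariant, and the following holds.
\begin{enumerate}
\item[(i)] The output $y$ has a subvector $e$ whose target value is zero for all $\theta$.
There exist $C$ and $\lambda\in(0,1)$ such that every solution on $[\tau,t]$ with $e_\tau=\dots=e_{t-1}=0$ satisfies, for $j\in\I_{[\tau,t-1]}$,
\begin{equation}\label{eq:hyp}
\|z_j\|\le C\Big(\lambda^{j-\tau}\|\xi_\tau\|+\lambda^{t-j}\|\xi_t\|+\max_{i\in\I_{[\tau,t-1]}}\|w_i\|\Big).
\end{equation}
\item[(ii)] The maps $s$ and $d^\circ$ extend to real-analytic maps on an open set $O\supset\Theta$ with $s(O)\subseteq O$.
For every $\mu>1$, the derivatives of $d^\circ\circ s^k$ of any fixed order, including order zero, are bounded by a multiple of $\mu^k$ on each compact subset of $O$.
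\end{enumerate}
\end{assumption}

Part (i) expresses hyperbolicity of the zero dynamics.
The term with $\xi_t$ allows them to be unstable.
Part (ii) holds for a bank of oscillators with unknown frequencies, amplitudes, and phases, provided that $d^\circ$ is analytic in all unknowns.

\begin{theorem}[Output regulation]\label{thm:or}
Let Assumptions~\ref{ass:reg}--\ref{ass:or} hold.
If system~\eqref{eq:sys} is trackable with known parameter, then it is target detectable of some order $m$.
Hence a robustly tracking controller exists if and only if the system is trackable with known parameter, and a finite horizon suffices.
\end{theorem}

The proof is given in Appendix~\ref{app:or}.
The resulting bound is global in the state, the noise, and the parameter set.
No immersion or PE condition is assumed.

\section{Application Example}\label{sec:example}
We verify the hypotheses of Theorem~\ref{thm:or} for the system with state $x=(x_1,x_2)$ given by
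\begin{align*}
x_{1,t+1}&=x_{2,t}+a\sin x_{2,t}+bu_t+w_{1,t},\\
x_{2,t+1}&=2x_{2,t}+x_{1,t}+\operatorname{Re}q_t+w_{2,t},\\
y_t=e_t&=x_{1,t}+w_{3,t},\qquad q_{t+1}=\mathrm e^{\mathrm i\varphi}q_t.
\end{align*}
The parameter is $\theta=(a,b,\varphi,q)$, with constants $|a|\le1/2$, $1\le|b|\le2$, $\varphi\in[0,\pi]$, and with $q\in\mathbb C$, $|q|\le1$.
Both the system and its zero dynamics are unstable.
The control direction and the disturbance frequency are unknown, and the disturbance may be absent.
The target is
\[
x^\circ_1=0,\qquad x^\circ_2=\operatorname{Re}\frac{q}{\mathrm e^{\mathrm i\varphi}-2},\qquad u^\circ=-\frac{x^\circ_2+a\sin x^\circ_2}{b}.
\]
For $aq\ne0$, the input $u^\circ$ contains infinitely many harmonics of the phase of $q$.

Assumption~\ref{ass:reg} is immediate.
The map $s^k$ multiplies $q$ by $\mathrm e^{\mathrm ik\varphi}$, so its derivatives grow polynomially in $k$.
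This gives Assumptions~\ref{ass:ent} and~\ref{ass:or}(ii) with $O=\{b\ne0\}$.
Suppose that $e_j=0$ for $j\in\I_{[\tau,t-1]}$, and let $W$ be the largest noise norm on this interval.
For such $j$, we have $|\xi_{1,j}|\le W$.
Solving the second equation backward gives $|\xi_{2,j}|\le2^{j-t}\|\xi_t\|+2W$, and the first equation gives $|\nu_j|\le|\xi_{1,j+1}|+\frac32|\xi_{2,j}|+W$.
Thus~\eqref{eq:hyp} holds.

Finally, let the parameter be known.
The map $x\mapsto x+a\sin x$ has a Lipschitz inverse, so the last two samples determine $x_{t-2}$, and hence $x_t$, up to a multiple of $\|w_{t-2}\|+\|w_{t-1}\|$.
The state feedback that nominally enforces $\xi_{1,t+1}=-2\xi_{1,t}-4\xi_{2,t}$ is Lipschitz continuous and makes the error dynamics linear and nilpotent.
Applying $u^\circ$ for two steps, and then this feedback to the reconstructed state, achieves known-parameter tracking.

By Theorem~\ref{thm:or}, a finite-horizon MHE controller rejects the disturbance exponentially, from every initial state and with a finite noise gain that is uniform over $\Theta$.

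\section{Conclusion}
For unconstrained systems with additive noise that satisfy Assumptions~\ref{ass:reg} and~\ref{ass:ent}, robust tracking under parametric uncertainty separates into control with known parameters and detectability along the target.
Neither PE nor a robust state estimator is needed.
Whenever any controller solves the problem, FIE combined with a known-parameter controller solves it, and MHE does so up to an offset that decays exponentially in the horizon.
This offset is absent for the set-point and regulation problems of Section~\ref{sec:discussion}.

The design relies on globally optimal estimates, and the horizons and gains from our proof are not meant as tuning rules.
Constraints, superlinear dynamics, and designs with moderate gains are left for future research.

\appendices
\section{Proof of Theorem~\ref{thm:mhe}}\label{app:main}
We first compare candidates, then analyze one trial, then one epoch, and finally the moving window.
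Until the last step, we fix an epoch and hence $t_0$ and the function $\pi$.
We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $C$, $L$, and $\lambda$.
In particular, such constants do not depend on $\delta,r,N,T,M$.

The input of a candidate at its final time is taken to be the applied one.
For a candidate $E$ at time $t$ and $j\in\I_{[t_0,t]}$, we denote by $J_j(E)$ and $S_j(E)$ the cost and size of its restriction to $[t_0,j]$, with the same function $\pi$.
From~\eqref{eq:dev}, \eqref{eq:cost}, and~\eqref{eq:size},
\begin{equation}\label{eq:basic}
\begin{aligned}
\lambda^{t-j}J_j(E)&\le J_t(E), &\qquad \lambda^{t-j}S_j(E)&\le S_t(E),\\
\|\hat w\|^\lambda_{t_0,t}&\le J_t(E), & \|\hat\xi_t\|&\lesssim S_t(E)+J_t(E).
\end{aligned}
\end{equation}
The true solution is a candidate.
Its cost and size are denoted by $J_t$ and $S_t$, and $S_{t+1}=\lambda\max\{S_t,\|z_t\|\}$.

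\begin{lemma}[Comparison of candidates]\label{lem:compare}
Let $E'$ and $E''$ be candidates at time $t$, with signals marked by one and two primes.
Define
\begin{align*}
\omega_j&=\min\{2L,\ \omega(\|z'_j-z''_j\|+\|\theta'_j-\theta''_j\|)\},\\
B&=J_t(E')+J_t(E'')+\max_{j\in\I_{[t_0,t-1]}}\lambda^{t-j}\omega_j\|z''_j\|.
\end{align*}
Then $\lambda^{t-i}\|z'_i-z''_i\|\lesssim B$ for $i\in\I_{[t_0,t]}$, and $\lambda^{t-i}\|\zeta'_i-\zeta''_i\|\lesssim B$ for $i\in\I_{[t_0,t-1]}$.
In particular, for $i\in\I_{[t_0,t]}$,
\begin{equation}\label{eq:crude}
S_t(E')+\lambda^{t-i}\|z'_i-z''_i\|\lesssim J_t(E')+J_t(E'')+S_t(E'').
\end{equation}
\end{lemma}
\begin{proof}
Since $G_j(0,\cdot)=0$, we have for all arguments
\begin{equation}\label{eq:remainder}
G_j(z',\theta')-G_j(z'',\theta'')-G_j(z'-z'',\theta')
=\int_0^1\left[D_zG_j(z'-z''+vz'',\theta')-D_zG_j(vz'',\theta'')\right]z''\,dv.
\end{equation}
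Subtracting the two copies of~\eqref{eq:dev} and using Assumption~\ref{ass:reg} therefore gives
\begin{equation}\label{eq:difference}
(\xi'_{j+1}-\xi''_{j+1},\ \zeta'_j-\zeta''_j)=G_j(z'_j-z''_j,\theta'_j)+w^\Delta_j,\qquad
\|w^\Delta_j\|\le\|w'_j\|+\|w''_j\|+\omega_j\|z''_j\|.
\end{equation}
So the differences are the deviations of a solution with parameter $\theta'$ and noise $w^\Delta$.
Both candidates have the same data, hence
\[
\nu'_j-\nu''_j=u^\circ_j(\theta''_j)-u^\circ_j(\theta'_j),\qquad
\zeta'_j-\zeta''_j=y^\circ_j(\theta''_j)-y^\circ_j(\theta'_j).
\]
The new solution thus has inputs $u^\circ_j(\theta''_j)$ and outputs $y^\circ_j(\theta''_j)$.
That is, it appears on target for $\theta''$.

Apply~\eqref{eq:det} on $[t_0,i]$, in the form~\eqref{eq:order} if $\pi$ is given by~\eqref{eq:prior2}.
In both cases, the parameter term is at most $\pi(\theta'_{t_0})+\pi(\theta''_{t_0})$ by the triangle inequality.
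Multiplying by $\lambda^{t-i}$ gives $\lambda^{t-i}\|z'_i-z''_i\|\le3CB$.
The output bound follows from~\eqref{eq:difference}, and~\eqref{eq:crude} follows from $\omega_j\le2L$.
\end{proof}

Since $J^{\mathrm g}_t\le J_t$, we can apply~\eqref{eq:crude} in both orders to the true solution and the global minimizer to obtain
\begin{equation}\label{eq:sizes}
S^{\mathrm g}_t\lesssim S_t+J_t,\qquad S_t\lesssim S^{\mathrm g}_t+J_t.
\end{equation}
If the test fails at time $t$, the input error of the global minimizer at time $t$ is zero.
Then~\eqref{eq:basic}, \eqref{eq:crude}, and~\eqref{eq:sizes} give
\begin{equation}\label{eq:fallback}
\|z_t\|\lesssim S_t+J_t.
\end{equation}

\begin{lemma}[One trial]\label{lem:trial}
There exist $c\ge1$ and $\delta\in(0,1]$, depending only on $C,L,\lambda$, with the following property.
For every $N$ there exists $r>0$, independent of $T$ and $M$, such that at every time $t$ of a trial that starts at time $\tau$,
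\begin{equation}\label{eq:trial}
\max\{S_t,\|z_t\|\}\le c\left(\lambda^{t-\tau}S_\tau+J_t\right).
\end{equation}
\end{lemma}
\begin{proof}
In Steps 1--3, let $\delta\in(0,1]$ be arbitrary and suppose that the tests at times $\tau,\dots,t$ are passed.
We show that $\|z_t\|\lesssim\rho$, where
\[
\rho\coloneqq\lambda^{t-\tau}S_\tau+J_t+\delta S_t.
\]
Write $E^*=E^t$ for the latest local minimizer and mark its signals with a star.
The signals of $E^i$ carry the superscript $i$.

\emph{Step 1: Costs and sizes.}
For $i\in\I_{[\tau,t]}$, \eqref{eq:test} and~\eqref{eq:sizes} give $J_i(E^i)\lesssim J_i+\delta S_i$.
By~\eqref{eq:basic},
\begin{equation}\label{eq:costs}
\lambda^{t-i}\left(J_i(E^i)+J_i(E^*)\right)\lesssim J_t+\delta S_t\le\rho.
\end{equation}
Comparing $E^*$ with the true solution by~\eqref{eq:crude}, at times $t$ and $\tau$, gives
\begin{equation}\label{eq:star}
S_t(E^*)\lesssim S_t+J_t,\qquad \delta S_t(E^*)\lesssim\rho,\qquad \lambda^{t-\tau}S_\tau(E^*)\lesssim\rho.
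\end{equation}
Next, compare $E'=E^i$ with $E''=E^*$ by~\eqref{eq:crude} at time $i$.
Since $t-\tau<N$, there is $c_0\ge1$, depending only on $C,L,\lambda$, with
\begin{equation}\label{eq:close}
\|z^i_j-z^*_j\|\le c_0\lambda^{-N}(S_t+J_t),\qquad\tau\le j\le i\le t.
\end{equation}
We choose $\bar S>0$ and then $r>0$ such that
\begin{equation}\label{eq:radius}
\omega(2c_0\lambda^{-N}\bar S)\le\delta,\qquad 2r\le c_0\lambda^{-N}\bar S,\qquad\omega(2r)\le\delta\bar S.
\end{equation}

\emph{Step 2: The targets used during the trial agree.}
Define
\[
a_j=u^\circ_j(\hat\theta_{j|j})-u^\circ_j(\theta^*_j),\quad j\in\I_{[\tau,t]},\qquad
b_j=y^\circ_j(\theta^*_j)-y^\circ_j(\hat\theta_{j|j+1}),\quad j\in\I_{[\tau,t-1]}.
\]
Then $\nu^*_j=\nu^{\mathrm c}_j+a_j$ and $\zeta^{\mathrm c}_j=\zeta^*_j+b_j$.
We claim that
\begin{equation}\label{eq:agree}
\lambda^{t-j}\|a_j\|\lesssim\rho,\qquad\lambda^{t-j}\|b_j\|\lesssim\rho.
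\end{equation}
All parameters involved lie within distance $r$ of $\vartheta_j$.
If $S_t+J_t>\bar S$, then $\|a_j\|$ and $\|b_j\|$ are at most $\omega(2r)\le\delta\bar S\le\rho$, which proves the claim.

Suppose now that $S_t+J_t\le\bar S$.
Apply Lemma~\ref{lem:compare} at time $i\in\I_{[\tau,t]}$ to $E'=E^i$ and $E''=E^*$.
By~\eqref{eq:close} and~\eqref{eq:radius}, $\omega_j\le\delta$ for $j\in\I_{[\tau,i-1]}$.
For $j<\tau$, we use $\omega_j\le2L$.
With~\eqref{eq:costs} and~\eqref{eq:star}, the quantity $B$ of the lemma satisfies
\[
\lambda^{t-i}B\le\lambda^{t-i}\left(J_i(E^i)+J_i(E^*)\right)+2L\lambda^{t-\tau}S_\tau(E^*)+\delta S_t(E^*)\lesssim\rho.
\]
Since $a_i=\nu^*_i-\nu^i_i$ and, for $i>\tau$, $b_{i-1}=\zeta^i_{i-1}-\zeta^*_{i-1}$, this proves~\eqref{eq:agree}.

\emph{Step 3: A closed loop with known parameter.}
Let $z^{\mathrm c}_j=(\xi^*_j,\nu^{\mathrm c}_j)$ and define $w^{\mathrm c}_j$, $j\in\I_{[\tau,t-1]}$, by
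\[
(\xi^*_{j+1},\zeta^{\mathrm c}_j)=G_j(z^{\mathrm c}_j,\vartheta_j)+w^{\mathrm c}_j.
\]
By~\eqref{eq:feedback}, these are the deviations of a solution with parameter $\vartheta$ in closed loop with $K$, started at time $\tau$ with the correct prior $\vartheta_\tau$.
Identity~\eqref{eq:remainder} with $z'=z''$ gives $\|G_j(z^*_j,\theta^*_j)-G_j(z^*_j,\vartheta_j)\|\le\omega(r)\|z^*_j\|$, and $\omega(r)\le\delta$ by~\eqref{eq:radius}.
Therefore,
\[
\|w^{\mathrm c}_j\|\le\|w^*_j\|+\delta\|z^*_j\|+L\|a_j\|+\|b_j\|.
\]
By~\eqref{eq:basic}, \eqref{eq:costs}, \eqref{eq:star}, and~\eqref{eq:agree}, we get $\|w^{\mathrm c}\|^\lambda_{\tau,t}\lesssim\rho$ and $\lambda^{t-\tau}\|\xi^*_\tau\|\lesssim\rho$.
Definition~\ref{def:known} now yields $\lambda^{t-j}\|z^{\mathrm c}_j\|\lesssim\rho$ for $j\in\I_{[\tau,t]}$.
By~\eqref{eq:agree}, the same bound holds for $z^*_j$, and by~\eqref{eq:star} it extends to $j<\tau$.
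Thus $S_t(E^*)+\|z^*_t\|\lesssim\rho$.
Finally, \eqref{eq:crude} with the true solution as $E'$ and with $E''=E^*$ gives
\begin{equation}\label{eq:step}
\|z_t\|\le c_1\rho,
\end{equation}
where $c_1\ge1$ depends only on $C,L,\lambda$.

\emph{Step 4: Choice of the tolerance.}
Let $\delta=1/(2c_1)$ and $A_t=\lambda^{t-\tau}S_\tau+J_t$, so that $\lambda A_t\le A_{t+1}$.
We show by induction that $S_t\le2c_1A_t$ at every time of the trial.
This holds at $t=\tau$.
If it holds at time $t$ and the test is passed, then~\eqref{eq:step} gives $\|z_t\|\le c_1A_t+S_t/2\le2c_1A_t$, and hence $S_{t+1}\le2c_1A_{t+1}$.
If the test fails, the trial ends, and~\eqref{eq:fallback} gives $\|z_t\|\lesssim A_t$.
This proves~\eqref{eq:trial}.
\end{proof}

We now fix the design parameters.
Take $c$ and $\delta$ from Lemma~\ref{lem:trial}, let $\beta=(\lambda+\alpha)/2$, and choose $N$ with $c^{1/N}\lambda\le\beta$.
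This determines $r$ and $P$.
By Assumption~\ref{ass:ent}, we can choose $T$ such that
\begin{equation}\label{eq:T}
c^{R+1}\beta^T\le\alpha^T/2,\qquad R\coloneqq P\ln H(T,r/2).
\end{equation}

\begin{lemma}[One epoch]\label{lem:epoch}
There exists $c_2$, independent of $M$ and $k$, such that, with $t_0$ and $\pi$ of epoch $k$,
\begin{align}
\|z_t\|&\le c_2(S_{kT}+J_t),\qquad t\in\I_{[kT,(k+1)T-1]},\label{eq:within}\\
S_{(k+1)T}&\le\tfrac12\alpha^TS_{kT}+c_2J_{(k+1)T}.\label{eq:contract}
\end{align}
\end{lemma}
\begin{proof}
Multiplying~\eqref{eq:trial} by $\lambda$ gives $S_{t+1}\le c(\lambda^{t+1-\tau}S_\tau+J_{t+1})$.
Consider $q\le T$ consecutive trials, the first of which starts at time $\tau$.
By induction on $q$ and~\eqref{eq:basic},
\begin{equation}\label{eq:chain}
S_t\le c^q\left(\lambda^{t-\tau}S_\tau+qJ_t\right)
\end{equation}
if $t$ belongs to the last of these trials or directly follows it.
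In the former case, $\|z_t\|$ obeys the same bound.
This proves~\eqref{eq:within}.

The initial list contains a trajectory $\vartheta^\dagger$ that stays within distance $r/2$ of the true parameter throughout the epoch.
Suppose first that $\vartheta^\dagger$ is never deleted, so that the list is never empty.
Each rejection removes at least a fraction $1/P$ of the list.
Since $1-1/P\le\mathrm e^{-1/P}$, there are at most $R$ rejections.
All other trials, except possibly the last, have length $N$.
The epoch thus consists of $q\le T/N+R+1$ trials, and $c^q\lambda^T\le c^{R+1}\beta^T\le\alpha^T/2$ by~\eqref{eq:T}.
Now~\eqref{eq:chain} gives~\eqref{eq:contract}.

Suppose instead that $\vartheta^\dagger$ is deleted at time $t$, in a trial with start $\tau$ and anchor $\vartheta$.
Then $\vartheta^\dagger_\tau$ and $\vartheta_\tau$ lie in the same cell, so $\|\theta_j-\vartheta_j\|\le r$ for $j\in\I_{[\tau,t]}$.
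The true solution is therefore feasible for~\eqref{eq:local}, and the failure of~\eqref{eq:test} implies $\delta S^{\mathrm g}_t<J^{\mathrm l}_t\le J_t$.
As $\delta$ depends only on $C,L,\lambda$, \eqref{eq:sizes} and~\eqref{eq:fallback} give $S_{t+1}\lesssim J_{t+1}$.
Applying~\eqref{eq:chain} to the remaining trials, if any, yields $S_{(k+1)T}\le c_2J_{(k+1)T}$ for a suitable $c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mhe}]
Write $S^k_t$ and $J^k_t$ for the true size and cost with the window of epoch $k$.
Then $S^0_0=0$.
Moreover, $S^{k+1}_{(k+1)T}\le S^k_{(k+1)T}$, because $t_0$ does not decrease.
Suppose that a sequence $\gamma$ satisfies
\begin{equation}\label{eq:gamma}
\alpha\gamma_t\le\gamma_{t+1}\quad\text{and}\quad J^k_t\le\gamma_t\qquad\text{for all $k$ and } t\in\I_{[kT,(k+1)T]}.
\end{equation}
By induction, \eqref{eq:contract} gives $S^k_{kT}\le2c_2\gamma_{kT}$.
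Then~\eqref{eq:within} gives
\begin{equation}\label{eq:zgamma}
\|z_t\|\le c_3\gamma_t,\qquad c_3\coloneqq c_2(2c_2\alpha^{-T}+1).
\end{equation}

It remains to construct $\gamma$.
Let $c_\alpha=(1-\lambda^2/\alpha^2)^{-1/2}$ and
\[
\Gamma_t=\alpha^t\left(\|\xi_0\|+\|\theta_0-\bar\theta\|\right)+c_\alpha\|w\|^\alpha_{0,t}.
\]
Summing a geometric series in~\eqref{eq:cost} gives
\[
J^k_t\le\lambda^{t-t_0}\left(\|\xi_{t_0}\|+\pi(\theta_{t_0})\right)+c_\alpha\|w\|^\alpha_{0,t}.
\]
If $t_0=0$, this is at most $\Gamma_t$.
If $t_0>0$, then $t-t_0\ge M$, so that $\lambda^{t-t_0}\le(\lambda/\alpha)^M\alpha^{t-j}$ for all $j\in\I_{[t_0,t-1]}$.
In case (i), we then have $\pi(\theta_{t_0})\le D\coloneqq\sup_j\|\theta_j-\bar\theta\|$.
In case (ii), we set $D\coloneqq0$ and use~\eqref{eq:dev} to obtain
\[
\pi(\theta_{t_0})=\max_{j\in\I_{[t_0,t_0+m-1]}}\|(\nu_j,\zeta_j)\|\le\max_{j\in\I_{[t_0,t_0+m-1]}}\left((1+L)\|z_j\|+\|w_j\|\right).
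\]
In both cases, \eqref{eq:gamma} therefore holds for
\[
\gamma_t=2\Gamma_t+\lambda^MD+(2+L)(\lambda/\alpha)^M\|z\|^\alpha_{0,t}.
\]
Since $c_3$ does not depend on $M$, we can choose $M_0$ with $c_3(2+L)(\lambda/\alpha)^{M_0}\le1/2$.
For $M\ge M_0$, \eqref{eq:zgamma} becomes
\[
\|z_t\|\le c_3(2\Gamma_t+\lambda^MD)+\tfrac12\|z\|^\alpha_{0,t}.
\]
The last term involves only times before $t$, and $\alpha^{t-j}\Gamma_j\le\Gamma_t$ for $j\le t$.
By induction, $\|z_t\|\le2c_3(2\Gamma_t+\lambda^MD)$.
This gives~\eqref{eq:main} with $C'=4c_3c_\alpha$, and with $\epsilon=0$ in case (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:or}}\label{app:or}
We use two results from analytic geometry.
First, the ring of germs of real-analytic functions along a compact box is Noetherian~\cite{Frisch1967}.
Second, let $\Phi\not\equiv0$ be real-analytic on a connected open set $U$.
Then there exist a real-analytic manifold $U'$ and a proper surjective analytic map $\phi:U'\to U$ such that, near each point and in suitable coordinates, $\Phi\circ\phi$ is a monomial times a nonvanishing function.
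This is a form of Hironaka's theorem, see~\cite[Sec.~4]{Bierstone1988}.
Noetherian arguments are classical in observability theory~\cite{Sontag1979}.
Here, we also need to control the growth of the resulting constants.

\begin{lemma}\label{lem:growth}
Let Assumption~\ref{ass:or}(ii) hold and let $g_k(\theta,\tilde\theta)=d^\circ(s^k(\tilde\theta))-d^\circ(s^k(\theta))$.
There exists $m\in\I_{\ge1}$ such that, for every $\mu>1$, there is $C_\mu$ with
\[
\|g_k\|\le C_\mu\mu^k\max_{j\in\I_{[0,m-1]}}\|g_j\|\qquad\text{on }\Theta\times\Theta,\text{ for all }k\in\I_{\ge0}.
\]
\end{lemma}
\begin{proof}
Write $\Theta\times\Theta$ as a finite union of compact sets, each contained in the interior $U$ of a compact box $Q\subset O\times O$.
By the Noetherian property, there is one $m$ such that, for each box, the components of $g_0,\dots,g_{m-1}$ generate an ideal containing the components of all $g_k$.
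With $\Phi=\sum_{j<m}\|g_j\|^2$, we thus have $\|g_k\|\le c_k\sqrt\Phi$ on $Q$ for some constants $c_k$.
If $\Phi\equiv0$ on $U$, there is nothing to prove for this box.

Otherwise, take $\phi$ as above.
Since $\Phi\ge0$, the exponents of the monomials are even.
Hence each point of $U'$ is the center of a closed coordinate cube on which $\sqrt{\Phi\circ\phi}$ lies between two positive multiples of $|v^a|$, where $v$ are the coordinates and $a$ is a multi-index.
Let $g$ be a component of $g_k\circ\phi$.
It is bounded by a multiple of $|v^a|$, so $\partial_i^lg=0$ on $\{v_i=0\}$ for all $l<a_i$.
Taylor's formula, applied in each variable in turn, gives
\[
|g(v)|\le|v^a|\,\sup|\partial^ag|,
\]
where the supremum is over the cube.
By the chain rule and Assumption~\ref{ass:or}(ii), this supremum is at most a multiple of $\mu^k$, with a factor independent of $k$.
As $\phi$ is proper, finitely many cubes cover the preimage of the compact subset of $U$.
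As $\phi$ is surjective, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:or}]
Take common constants $C,\lambda$ in Definition~\ref{def:known} and~\eqref{eq:hyp}.
As in the proof of Proposition~\ref{prop:nec}, the known-parameter controller responds to $\zeta=0$ with $\nu=0$.
Any solution can be turned into one with the same states and with $\nu=0$, $\zeta=0$ by changing $w_j$ by at most $L\|\nu_j\|+\|\zeta_j\|$.
Hence every solution satisfies
\begin{equation}\label{eq:oss}
\|\xi_t\|\le C\left(\lambda^{t-\tau}\|\xi_\tau\|+\|w\|^\lambda_{\tau,t}+(1+L)\|(\nu,\zeta)\|^\lambda_{\tau,t}\right).
\end{equation}

Take $m$ from Lemma~\ref{lem:growth} and fix $\mu>1$ with $\lambda\mu^3<1$.
Consider a solution on $[\tau,t]$ that appears on target for $\tilde\theta$.
For $j<t$, it satisfies $e_j=0$ and $(\nu_j,\zeta_j)=d^\circ(\tilde\theta_j)-d^\circ(\theta_j)$.
Define
\[
A_j=\|\xi_j\|+\max_{i\in\I_{[j,j+m-1]}}\|d^\circ(\tilde\theta_i)-d^\circ(\theta_i)\|,\qquad j\in\I_{[\tau,t]},
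\]
so that $\|z_j\|\le A_j$.
Below, $c$ denotes constants that are independent of the solution and of $j,k,\ell$, and $W$ is the largest noise norm on the interval under consideration.
By Lemma~\ref{lem:growth} and~\eqref{eq:oss}, on every interval $[j,j+k]\subseteq[\tau,t]$,
\begin{equation}\label{eq:slow}
A_{j+k}\le c\left(\mu^kA_j+W\right).
\end{equation}

Now consider an interval $[j,j+2\ell]\subseteq[\tau,t]$ with $\ell\ge m$.
For $i\in\I_{[j+\ell,j+\ell+m-1]}$, \eqref{eq:hyp} and~\eqref{eq:slow} give
\[
\|z_i\|\le C\left(\lambda^\ell\|\xi_j\|+\lambda^{\ell-m}\|\xi_{j+2\ell}\|+W\right)\le c\left(\lambda^\ell\mu^{2\ell}A_j+W\right).
\]
Since $\|(\nu_i,\zeta_i)\|\le(1+L)\|z_i\|+\|w_i\|$, a bound of the same form holds for $A_{j+\ell}$.
Using~\eqref{eq:slow} once more,
\[
A_{j+2\ell}\le c(\lambda\mu^3)^\ell A_j+c\mu^\ell W.
\]
Fix $\ell$ such that $c(\lambda\mu^3)^\ell\le1/2$, and choose $\lambda'\in(2^{-1/(2\ell)},1)$.
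We iterate this inequality from $j=\tau$, use~\eqref{eq:slow} for the remaining fewer than $2\ell$ steps, and sum a geometric series.
This gives a constant $C''$ with
\[
\|z_t\|\le A_t\le C''\left((\lambda')^{t-\tau}A_\tau+\|w\|^{\lambda'}_{\tau,t}\right),
\]
which is~\eqref{eq:det} in the form~\eqref{eq:order}.
The maps $d^\circ\circ s^j$, $j<m$, are Lipschitz continuous on the compact set $\Theta$, so~\eqref{eq:det} itself follows as well.
The system is therefore target detectable of order $m$, and the remaining claims follow from Theorem~\ref{thm:separation}.
\end{proof}

\end{document}
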